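# Cost-Biased Sampling for Contextual Bandits with Cost Subsidy: Exact Instance-Dependent Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-armed bandits with cost subsidy (MAB-CS), a learner seeks the cheapest arm whose reward is at least a fraction $1-\alpha$ of the unknown best reward. Without contexts, cost regret and quality regret can both be logarithmic. In model routing, however, the cheapest feasible arm depends on the query. We determine the optimal instance-dependent regret of this contextual problem, including leading constants, for linear Gaussian rewards and almost every parameter. When optimal routing supplies the data needed to locate the feasibility boundaries, the optimal quality regret is $\frac14\operatorname{tr}(MF^\dagger)\log^2T$ for explicit matrices $M$ and $F$. When that data must be bought, the optimal cost regret plus $\lambda$ times quality regret is $\sqrt{\lambda H_\lambda T\log T}$, where $H_\lambda$ is the value of a cost-weighted design problem. If cost regret is held to order $T^\beta$ with $0<\beta<1/2$, the optimal product of the two regrets is $(1-\frac32\beta)H_0T\log T$. Our Cost-Biased Sampling (CBS) algorithm attains these values. The bounds assume no margin or density condition. For queries with a positive density on a convex body, almost every instance has optimal regret $O(\log T)$, $\Theta(\log^2T)$ or $\Theta(\sqrt{T\log T})$.

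## 1 Introduction

In a contextual bandit, a learner sees a query, selects an arm, and observes a noisy reward for that arm alone. A language model router faces this problem with a second objective. Its arms have very different prices, and it should use the cheapest model that is good enough for the query at hand. The standard for "good enough" is set by the best model, whose quality is unknown and expensive to measure.

**Cost-subsidy framework:** Sinha et al. [1] call an arm *feasible* if its mean reward is at least $1-\alpha$ times the best mean reward. Cost regret charges spending above the price of the cheapest feasible arm. Quality regret charges reward below the feasibility threshold. Without contexts, the worst-case regret is $\tilde\Theta(K^{1/3}T^{2/3})$ [1]. Juneja, Joe-Wong and Yağan obtained logarithmic instance-dependent bounds, first by pairwise elimination [2] and then with Cost-Ordered Feasibility (COF) [3].

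**Gaps and challenges in prior work:** The authors of [3] propose a query-contextual COF with cost-biased sampling as the right scheme for routers, and leave its analysis open. Two obstacles separate this problem from known results. First, continuous queries come arbitrarily close to the feasibility threshold, so there is no minimum gap. The exact asymptotics of [6, 7] for contextual bandits require finitely many contexts. Second, cost regret jumps at the threshold, and the arm that sets the threshold may never be worth playing. Margin-based analyses of ordinary contextual bandits [8] have neither feature.

**Our contributions** are a solution of this problem for linear rewards, and a proof that logarithmic regret does not survive continuous queries. Section 2 gives instance-dependent lower bounds. Section 3 gives the CBS algorithm and matching upper bounds. In the terminology of Section 2, the results for almost every parameter are as follows.

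| Instance | Optimal regret |
|---|---|
| Separated | $\mathrm{Cost}_T+\mathrm{Qual}_T=O(\log T)$ |
| Self-certifying, $M\ne0$ | $\mathrm{Qual}_T\sim\frac14\operatorname{tr}(MF^\dagger)\log^2T$, with $\mathrm{Cost}_T=o(\log^2T)$ |
| $H_\lambda>0$ | $\mathrm{Cost}_T+\lambda\,\mathrm{Qual}_T\sim\sqrt{\lambda H_\lambda T\log T}$ |
| $H_0>0$, cost regret of order $T^\beta$, $0<\beta<\frac12$ | $\mathrm{Cost}_T\cdot\mathrm{Qual}_T\sim(1-\frac32\beta)H_0\,T\log T$ |

Section 4 computes the constants in an example where adding a mid-priced model raises the regret from order $\log^2T$ to order $\sqrt{T\log T}$. Section 5 discusses related work, and Section 6 states what remains open. Complete proofs are in the appendices.

## 2 Theoretical Framework and Lower Bounds

We first define the model and the quantities that govern regret, and then state the lower bounds.

**Cost and quality regret:** There are $K\ge2$ arms with known costs $c_1<\dots<c_K$, and $\alpha\in(0,1)$. Queries $x=(x_1,\dots,x_K)$, with $x_k\in\mathbb R^d$ and $|x_k|\le1$, are drawn independently from a distribution $P$. Arm $k$ has feature vector $\phi_k=(e_k,x_k)\in\mathbb R^D$, where $D=K+d$, and mean reward $\mu_k=\langle\phi_k,\theta\rangle$. Thus the first $K$ coordinates $b_1,\dots,b_K$ of the unknown parameter $\theta$ are arm intercepts. Rewards have independent $N(0,1)$ noise. The case $d=0$ is the non-contextual problem.

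We assume $\Sigma=\mathbb E\sum_k\phi_k\phi_k^\top\succ0$, which can be arranged by deleting redundant features. Otherwise $P$ is arbitrary. The parameter ranges over the open set $\Theta$ on which $\mu^*=\max_k\mu_k$ is positive throughout the support of $P$. "Almost every" (a.e.) refers to Lebesgue measure on $\Theta$.

For each query, $a^*$ is the cheapest arm with $\mu_k\ge(1-\alpha)\mu^*$. The gaps are $\Delta_{C,k}=c_k-c_{a^*}$ and $\Delta_{Q,k}=(1-\alpha)\mu^*-\mu_k$. A policy knows the horizon $T$ and plays $k_t$ in round $t$. Its regrets are
$$\mathrm{Cost}_T(\theta)=\sum_{t=1}^T\mathbb E\,\Delta^+_{C,k_t},\qquad \mathrm{Qual}_T(\theta)=\sum_{t=1}^T\mathbb E\,\Delta^+_{Q,k_t}.$$
For an exchange rate $\lambda\ge0$, put $g_k=\Delta_{C,k}^++\lambda\Delta_{Q,k}^+$ and $R^\lambda_T=\mathrm{Cost}_T+\lambda\,\mathrm{Qual}_T$.

**Feasibility boundaries:** As in COF, an arm need only be compared with more expensive arms. For a pair $p=(\ell,k)$ with $\ell<k$, let
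$$z_p=\phi_\ell-(1-\alpha)\phi_k,\qquad y_p=y_p(\theta)=\langle z_p,\theta\rangle .$$
For any array $y$, put $h_\ell=\min_{k>\ell}y_{\ell k}$, with $h_K=\infty$, and $a(y)=\min\{\ell:h_\ell\ge0\}$. Every best arm is feasible, so its index is at least $a^*$. Hence
$$a^*=a(y(\theta)),\qquad \Delta_{Q,\ell}=-h_\ell\quad\text{for }\ell<a^*.\tag{1}$$

**Definition 2.1 (Open pairs).** The pair $p=(\ell,k)$ is *$\epsilon$-open* for $y$ if $|y_p|\le\epsilon$, $h_\ell\ge-\epsilon$, and $h_j\le\epsilon$ for all $j<\ell$. When no array is named, we mean $y(\theta)$.

Open pairs are the close comparisons that can affect the routing decision.

**Lemma 2.2 (Boundary measure).** For every $P$ and a.e. $\theta$, there is a finite measure $\sigma$ such that for every continuous $f$,
$$\lim_{\epsilon\downarrow0}\frac1\epsilon\sum_p\mathbb E\big[f(z_p);\ p\text{ is }\epsilon\text{-open},\ y_p<0\big]=\int f\,d\sigma.\tag{2}$$
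The same limit holds with $y_p\ge0$ in place of $y_p<0$.

Define
$$M=\int zz^\top\sigma(dz),\qquad F_\lambda=\mathbb E\sum_{k:\,g_k=0}\phi_k\phi_k^\top,\qquad U_\lambda=\operatorname{range}F_\lambda .$$
The matrix $M$ describes the directions that must be estimated precisely. The matrix $F_\lambda$ describes the information available without regret. For every $\lambda>0$ it equals $F=\mathbb E\,\phi_{a^*}\phi_{a^*}^\top$. We write $U$ for the range of $F$ and $F^\dagger$ for its pseudoinverse.

An instance is *separated* if, for some $\epsilon>0$, almost surely no pair is $\epsilon$-open. It is *self-certifying* if, for some $\epsilon>0$, almost surely every $\epsilon$-open pair has $z_p\in U$.

**Definition 2.3 (Design value).** A *design* $q=(q_1,\dots,q_K)$ consists of bounded nonnegative functions of the query. Its regret is $G_q=\mathbb E\sum_kq_kg_k$, and its information is $W_q=\mathbb E\sum_kq_k\phi_k\phi_k^\top$. Let
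$$H_\lambda=\inf_{q:\,W_q\succ0}\ G_q\operatorname{tr}(MW_q^{-1}).$$

**Lemma 2.4.** For a.e. $\theta$, $H_\lambda>0$ if and only if $\operatorname{range}M\not\subseteq U_\lambda$.

**Lower bounds for contextual MAB-CS:** A policy is *$\beta$-consistent at $\theta$* if $\mathrm{Cost}_T(\theta)\le T^{\beta+o(1)}$. In both theorems, $P$ and the policy are arbitrary, and the policy may know $P$.

**Theorem 2.5 (Lower Bound on Quality Regret).** For a.e. $\theta$ at which the policy is $0$-consistent,
$$\liminf_{T\to\infty}\frac{\mathrm{Qual}_T}{\log^2T}\ge\frac14\operatorname{tr}(MF^\dagger).$$

**Theorem 2.6 (Joint Lower Bounds).**

(a) Let $\lambda>0$. For a.e. $\theta$ at which the policy is $\frac12$-consistent,
$$\liminf_{T\to\infty}\frac{R_T^\lambda}{\sqrt{T\log T}}\ge\sqrt{\lambda H_\lambda}.$$

(b) Let $0\le\beta<\frac23$. For a.e. $\theta$ at which the policy is $\beta$-consistent,
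$$\liminf_{T\to\infty}\frac{(\mathrm{Cost}_T+\log^2T)\,\mathrm{Qual}_T}{T\log T}\ge\Big(1-\frac32\beta\Big)H_0 .$$

A policy that fails the consistency condition has polynomially larger cost regret infinitely often. So for *every* policy and a.e. $\theta$, part (a) holds with $\limsup$, and $\limsup R_T^\lambda/\log^2T\ge\frac\lambda4\operatorname{tr}(MF^\dagger)$. An exceptional set is unavoidable, since a policy can guess one parameter and have zero regret there.

**Proof sketch:** Suppose a comparison $y_p$ is known with standard error $w$. Over $T$ rounds, about $Tw$ queries fall within a few standard errors of its boundary. Consider a nearby parameter under which the cheap arm is feasible on those queries. A $\beta$-consistent policy can refuse the cheap arm only once that parameter has likelihood ratio below $e^{-L}\approx T^\beta/(Tw)$. It must therefore accept infeasible arms on a strip of width $w\sqrt{2L}$. If $V$ is the Gram matrix of its samples, the quality regret per round is $L\operatorname{tr}(MV^{-1})$.

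With free data, $V\approx tF$ and $L\approx\frac12\log t$. Summing over $t$ gives Theorem 2.5. With $T^\beta$ purchased samples, $w\approx T^{-\beta/2}$ and $L\approx(1-\frac32\beta)\log T$. Optimizing the purchase gives Theorem 2.6.

**Takeaways from lower bounds:** Without contexts, any sufficiently good arm can help disqualify a cheap one [3]. Near a boundary, only the best arm is good enough. A cheaper substitute helps only through shared features. The main freedom left for cost-biased sampling is the choice of *queries* on which to call the expensive arm. Also, when $H_0>0$, keeping cost regret polylogarithmic forces quality regret of at least $T/\operatorname{polylog}T$.

## 3 Cost-Biased Sampling

CBS uses a rough pilot estimate to sort queries into clear and unclear ones. It buys information on clear queries and applies an optimistic cost-ordered rule on unclear ones.

---

**Algorithm 1: Cost-Biased Sampling (CBS)**

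**Inputs:** horizon $T$; costs and $\alpha$; $\lambda,\eta>0$; $\beta\in(0,\frac12]$; multiplier $\Gamma$.

**Initialize:** $\Lambda=\log T$, $\zeta=\Lambda^{-1/8}$, $\rho=\zeta^2$, $n_0=\lceil\Lambda^{7/4}\rceil$, $m=\lceil T/\Lambda\rceil$, and $L_*=(1-\frac32\beta)\Lambda+\log\Lambda$.

**Stage 1 (pilot).** Let $\check\theta$ and $\check V$ be the least squares estimate and Gram matrix of the pilot samples so far. Let $\check\rho=\sqrt{(2D+12\Lambda)/\lambda_{\min}(\check V)}$, with $\check\rho=\infty$ and $\check\theta=0$ if $\check V$ is singular. While $\check\rho>\rho$:

1. Play $a(y(\check\theta))$.
2. If some pair was $3\check\rho$-open for $y(\check\theta)$, play a uniformly random arm on the next query and keep it as a pilot sample.

Then freeze $\tilde\theta=\check\theta$. Write $\tilde y$ and $\tilde g_k$ for $y$ and $g_k$ computed from $\tilde\theta$, with $a(\tilde y)$ as the optimal arm.

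**Stage 2 (boundary estimate).** Play $n_0$ uniformly random arms and *record* the samples. Summing over these $n_0$ queries, set
$$\hat M=\eta I+\frac1{2\zeta n_0}\sum_{\text{queries}}\sum_pz_pz_p^\top\,\mathbf 1\{p\text{ is }\zeta\text{-open for }\tilde y\}.$$

**Stage 3 (routing).** For $t=1,2,\dots$ until the horizon:

1. Let $\hat\theta_t$ and $V_t$ be the least squares estimate and Gram matrix of the recorded samples. Put $w_p^2=z_p^\top V_t^{-1}z_p$ and $\psi_k=\phi_k^\top V_t^{-1}\hat MV_t^{-1}\phi_k$.
2. If the alarm has not been raised, set $L_t=\frac12\log t$ and $\Gamma_t=0$. In the $i$th round after the alarm, set $L_t=L_*$ and $\Gamma_t=\Gamma\frac im\mathbf 1\{i\le m\}$.
3. If no pair is $\zeta$-open for $\tilde y$, the query is *clear*. Play $\arg\max_k\{\Gamma_t\psi_k-\tilde g_k\}$ and record the sample.
4. Otherwise play $a(\bar y)$, where $\bar y_p=\langle z_p,\hat\theta_t\rangle+w_p\sqrt{2L_t}$, and do not record the sample. Raise the alarm the first time that a pair $\zeta$-open for $\tilde y$ has $w_p^2>\Lambda/t$.

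---

**Determining feasibility:** Step 4 gives the cheaper arm the benefit of the doubt, at the confidence level identified by the lower bound. Its rewards are discarded so that the recorded design is independent of the recorded noise.

**Buying information:** To first order, $\psi_k$ is the decrease in $\operatorname{tr}(\hat MV_t^{-1})$ from one sample of arm $k$. Step 3 weighs this gain against the regret of the sample. The multiplier rises gradually, so the best bargains are taken first. CBS never solves the problem in Definition 2.3 explicitly. The alarm prevents purchases when free data already suffices.

**Expected regret:** Let $H_{\lambda,\eta}$ be $H_\lambda$ with $M+\eta I$ in place of $M$. Exchanging infima shows that $H_{\lambda,\eta}\downarrow H_\lambda$ as $\eta\downarrow0$, and that $H_{\lambda,\eta}\downarrow H_0$ as $\lambda,\eta\downarrow0$.

**Theorem 3.1.** Fix $\lambda,\eta,\beta$, and let $\Gamma$ satisfy $T^{2\beta}=O(\Gamma)$ and $\Gamma\le\lambda L_*T$ for large $T$. For every $P$ and a.e. $\theta$, CBS satisfies the following.

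(a) If the instance is separated, then $\mathrm{Cost}_T+\mathrm{Qual}_T=O(\log T)$.

(b) If it is self-certifying, then $\mathrm{Cost}_T=o(\log^2T)$ and $\mathrm{Qual}_T\le\big(\frac14\operatorname{tr}(MF^\dagger)+o(1)\big)\log^2T$.

(c) In all cases,
$$\mathrm{Cost}_T+\frac{\Gamma}{L_*T}\,\mathrm{Qual}_T\le\big(2\sqrt{H_{\lambda,\eta}}+o(1)\big)\sqrt\Gamma .$$

**Comparison with lower bounds:** Part (b) matches Theorem 2.5. With $\beta=\frac12$ and $\Gamma=\lambda L_*T$, part (c) gives
$$\limsup_{T\to\infty}\frac{R_T^\lambda}{\sqrt{T\log T}}\le\sqrt{\lambda H_{\lambda,\eta}}.$$
With $\beta<\frac12$ and $\Gamma$ proportional to $T^{2\beta}$, it gives $\mathrm{Cost}_T=O(T^\beta)$ and, by the arithmetic-geometric mean inequality,
$$\limsup_{T\to\infty}\frac{\mathrm{Cost}_T\cdot\mathrm{Qual}_T}{T\log T}\le\Big(1-\frac32\beta\Big)H_{\lambda,\eta}.$$
Thus CBS comes arbitrarily close to both constants of Theorem 2.6 without knowing $P$. The slack $\eta$ can also be removed.

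**Corollary 3.2.** Fix $P$ and $\lambda>0$. There is a sequence $\eta_T\downarrow0$, depending on $P$ but not on $\theta$, such that CBS with $\beta=\frac12$ and $\Gamma=\lambda L_*T$ satisfies Theorem 3.1(a) and (b), and
$$\lim_{T\to\infty}\frac{R_T^\lambda(\theta)}{\sqrt{T\log T}}=\sqrt{\lambda H_\lambda(\theta)}\qquad\text{for a.e. }\theta .$$

**Order-wise perspective on regret:** Call $P$ *tame* if it is a finite mixture of point masses and affine images of distributions on convex bodies with almost everywhere positive densities.

**Theorem 3.3 (Three regimes).** Let $P$ be tame and $\lambda>0$. Almost every $\theta$ is of exactly one of the following types.

1. It is separated, and the optimal $R^\lambda_T$ is $O(\log T)$.
2. It is self-certifying with $M\ne0$, and the optimal $R^\lambda_T$ is $\Theta(\log^2T)$.
3. It has $H_\lambda>0$, and the optimal $R^\lambda_T$ is $\Theta(\sqrt{T\log T})$.

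**Bounds compared to prior work:** When $d=0$, almost every instance is separated, and CBS recovers the logarithmic order of [2, 3]. In the other two regimes no policy achieves that order. In the opposite direction, the $T^{2/3}$ rate of [1] is not typical: for every query distribution, almost every instance has regret $O(\sqrt{T\log T})$.

## 4 A Worked Example

Let the query difficulty $v$ be uniform on $[-1,1]$. Each of three models has its own unknown intercept and slope. Take $\alpha=0.2$ and
$$\mu_1=0.72-0.1v,\qquad\mu_2=0.8,\qquad\mu_3=0.9 .$$
Model 1 is optimal for $v\le0$ and model 2 is optimal otherwise. Model 3 sets the threshold but is never optimal. The only boundary is $y_{13}=0$, where $y_{13}$ has density $f=5$.

Model 1 is learned for free. Any design estimates $\mu_3$ at the boundary with variance at least $1/\mathbb Eq_3$, and has regret at least $(c_3-c_2)\mathbb Eq_3$. Both bounds are approached by putting mass $1$ uniformly on $(0,\delta)$ and mass $\delta$ uniformly on $[-1,1]$, with $\delta\downarrow0$. Hence for all $\lambda\ge0$,
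$$H_\lambda=f(1-\alpha)^2(c_3-c_2)=3.2\,(c_3-c_2).$$
The first equality persists at nearby parameters, with $f$ the corresponding density. At almost all of them, the optimal regret is asymptotic to
$$(1-\alpha)\sqrt{\lambda f\,(c_3-c_2)\,T\log T}.$$
The router should call model 3 on queries just too hard for model 1, where it would have paid $c_2$ anyway. Calling it on random queries replaces $c_3-c_2$ by $c_3-\frac12(c_1+c_2)$, which can be larger by any factor.

Now delete model 2. Model 3 becomes optimal for $v>0$, so the instance is self-certifying. For each remaining model, the intercept entry of $F^{-1}$ equals $8$. The coefficient of $\log^2T$ in the quality regret is $\frac14\cdot5\cdot8\,(1+0.8^2)=16.4$. The mid-priced model lowers the benchmark cost, but it removes the traffic that was measuring the threshold.

## 5 Related Work

We discuss cost-aware routing first, and then the statistical ideas on which we build.

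**Cost-sensitive bandits and routing:** The regret definitions and the rule of playing the cheapest optimistically feasible arm are due to [1]. Cost-ordered comparisons come from [2, 3], and the proposal of cost-biased sampling comes from [3]. Stage-wise constrained contextual bandits [15] impose a constraint with a known threshold. Recent online methods for routing and cascading [16, 17] trade reward against cost directly. In those objectives the threshold is not set by an unknown best arm.

**Instance-optimal linear bandits:** Exact logarithmic constants are known for finite action sets [5] and finite context sets [6, 7]. Those works also show that directions spanned by optimal actions are learned for free. With continuous contexts and a margin condition, Goldenshluger and Zeevi [8] obtain order $\log T$ for ordinary regret. We borrow their use of a rough estimate to screen queries, and the idea of discarding samples to preserve independence from [14]. A contrast between $\log T$ and $\sqrt T$ regret, caused by uninformative optimal actions, is known in dynamic pricing [9]. The extra logarithms here come from the jump in cost at the boundary.

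**Lower bounds and experimental design:** Our change of measure follows Lai and Robbins [4], with alternatives that approach the true parameter. Proving efficiency bounds outside a null set follows Le Cam and Bahadur [10]. Definition 2.3 is a cost-weighted linear optimality criterion, and $\psi_k$ is its classical sensitivity function [11]. Adding a design sensitivity to a greedy objective appears in [12]. Selective sampling from a stream is studied in [13].

## 6 Conclusions and Future Work

We identified the optimal instance-dependent regret of linear contextual MAB-CS and a cost-biased rule that attains it. The deciding question is whether optimal routing measures the models that define the feasibility boundaries.

The results are asymptotic, and the pilot makes the lower-order terms decay slowly. We have not evaluated CBS empirically. We do not determine the constant on separated instances, or the frontier for cost budgets polynomially larger than $\sqrt T$. If $P$ is not tame, an instance may have $H_\lambda=0$ without being self-certifying, and there our upper bound is only $o(\sqrt{T\log T})$. Nonlinear reward models also remain open.

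## A Mathematical Preliminaries

Write $\kappa=1-\alpha$, and let $c_{\min}$ be the smallest difference between two costs. Constants may depend on the instance and on fixed tuning parameters, but not on $T$. Since $|\phi_k|\le\sqrt2$ and $1\le|z_p|\le3$, we have $\|y(\theta)-y(\theta')\|_\infty\le3|\theta-\theta'|$. We often use
$$z^\top W^{-1}z=\max_u\,\big(2\langle z,u\rangle-u^\top Wu\big)\qquad(W\succ0).\tag{3}$$
An array is an *$\epsilon$-corner* if two distinct pairs have $|y_p|\le\epsilon$.

**Lemma A.1 (Perturbation).** Let $\|y-y'\|_\infty\le\epsilon$.

1. A pair that is $\delta$-open for $y'$ is $(\delta+\epsilon)$-open for $y$.
2. If $a(y')>a(y)$, some pair that is $\epsilon$-open for $y$ has $y'_p<0\le y_p$. If $a(y')=\ell<a(y)$, a pair $p$ attaining $h_\ell(y)$ is $|y_p|$-open for $y$ and has $-\epsilon\le y_p<0\le y'_p$.
3. If $(\ell,k)$ is $\epsilon$-open for $y$ and $y$ is not an $\epsilon$-corner, then $h_j<-\epsilon$ for $j<\ell$, and $y_{\ell j}>\epsilon$ for $j>\ell$, $j\ne k$.

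*Proof.* Each $h_j$ is 1-Lipschitz, which gives (1). If $a(y')>a(y)=\ell$, choose $k$ with $y'_{\ell k}<0$. Then $0\le y_{\ell k}\le\epsilon$. If $a(y')=\ell<a(y)$, then $h_\ell(y)<0\le y'_{\ell k}$ for all $k$. In both cases $h_j(y)<0$ for $j<\ell$, which gives (2). In (3), every other pair has absolute value above $\epsilon$. ∎

**Lemma A.2 (Regularity).** There is a countable family $\mathcal L$ of subspaces such that a.e. $\theta$ is *regular*, meaning:

- **(R1)** $P(|y_p|\le\epsilon)=O(\epsilon)$ for every $p$, and $P(\epsilon\text{-corner})=o(\epsilon)$.
- **(R2)** The conclusion of Lemma 2.2 holds.
- **(R3)** For every $\lambda\ge0$, $U_\lambda\in\mathcal L$. There is also $g_0>0$ such that, almost surely, $\phi_k\notin U_\lambda$ implies $g_k\ge g_0$.

*Proof.* We show that the exceptional sets are null along lines, and then apply Fubini's theorem.

*(R1).* For $p=(\ell,k)$, the law of $y_p-b_\ell$ does not depend on $b_\ell$. Its distribution function is differentiable at $-b_\ell$ for a.e. $b_\ell$. This gives the first claim.

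The intercept parts $e_\ell-\kappa e_k$ of distinct $z_p$ are not parallel. So the parameters in a fixed ball that make a given query an $\epsilon$-corner have volume $O(\epsilon^2)$, uniformly in the query. Hence $\sum_j2^jP(2^{-j}\text{-corner})$ is locally integrable in $\theta$, and thus finite a.e. This gives the second claim.

*(R2).* For $p=(\ell,k)$, define
$$E_p=\{y_{jk}<0\text{ for all }j<\ell;\ \ \mu_j<\mu_k\text{ for all }j>\ell,\ j\ne k\}.$$
Let $\epsilon<\alpha\min\mu^*$, where the minimum is over the support of $P$. We claim that, off $\epsilon$-corners, $p$ is $\epsilon$-open exactly when $|y_p|\le\epsilon$ and $E_p$ holds.

These two conditions clearly imply openness. Conversely, suppose $p$ is $\epsilon$-open. A best arm $i$ has $h_i\ge\alpha\mu^*>\epsilon$, so $i>\ell$. By Lemma A.1(3), arm $k$ is strictly best among the arms above $\ell$. Hence $\mu_k=\mu^*$, and $y_{jk}=h_j<0$ for $j<\ell$. This proves the claim.

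None of $E_p$, $z_p$ and $y_p-b_\ell$ depends on $b_\ell$. For continuous $f$, the function
$$r\mapsto\mathbb E\big[f(z_p);\,E_p,\ y_p-b_\ell\le r\big]\tag{4}$$
has bounded variation, so it is differentiable at $-b_\ell$ for a.e. $b_\ell$. By (R1), both limits in Lemma 2.2 equal the sum of these derivatives over $p$. Apply this to a countable uniformly dense set of functions on $\{|z|\le3\}$ that includes $f=1$. The limit then exists for all continuous $f$ and is a positive bounded functional. The Riesz representation theorem gives $\sigma$.

*(R3).* There are only two cases, $\lambda=0$ and $\lambda>0$. In each, the set $\{k:g_k=0\}$ is determined by $a^*$. If $\theta$ satisfies (R1) and $\theta'\to\theta$, their optimal arms agree with probability tending to one. Hence $F_\lambda(\theta')\succeq\frac12F_\lambda(\theta)$ for $\theta'$ near $\theta$, and so $U_\lambda(\theta')\supseteq U_\lambda(\theta)$. Among parameters that satisfy (R1) and have a given $\dim U_\lambda$, the map $U_\lambda$ is therefore locally constant. It follows that it takes countably many values. These values form $\mathcal L$.

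Arms with $g_k=0$ have $\phi_k\in U_\lambda$ almost surely, and arms above $a^*$ have $g_k\ge c_{\min}$. It remains to treat arms $\ell<a^*$ when $\lambda>0$. For $U'\in\mathcal L$, consider the essential supremum of $h_\ell$ on the event
$$\Big\{\phi_\ell\notin U',\ \ \mu_j<\kappa\max_{k>\ell}\mu_k\text{ for all }j<\ell\Big\}.$$
It equals $b_\ell$ plus a term free of $b_\ell$, possibly $-\infty$. So for a.e. $\theta$ it is nonzero for all $U'\in\mathcal L$.

Now take $U'=U$. On the displayed event, $h_\ell\ge0$ implies $a^*=\ell$ and $\phi_{a^*}\notin U$, which has probability zero. So the essential supremum is strictly negative. The event contains $\{\ell<a^*,\ \phi_\ell\notin U\}$, where $g_\ell=-\lambda h_\ell$ by (1). ∎

This also proves Lemma 2.2.

**Lemma A.3 (Regret on a strip).** Let $\theta$ be regular and $C>0$. As $\epsilon\to0$, uniformly over $C$-Lipschitz functions $s:\{|z|\le3\}\to[0,C]$,
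$$\sum_p\mathbb E\big[|y_p|;\ p\text{ is }C\epsilon\text{-open},\ -\epsilon s(z_p)\le y_p<0\big]=\frac{\epsilon^2}2\Big(\int s^2d\sigma+o(1)\Big).$$
The same holds if $C\epsilon$-corners are excluded.

*Proof.* Corners contribute $o(\epsilon^2)$ by (R1). Off corners, for $r\le C$, a $C\epsilon$-open pair is $r\epsilon$-open exactly when $|y_p|\le r\epsilon$. Take the law of $(z_p,-y_p/\epsilon)$ on $\{p\text{ is }C\epsilon\text{-open},\ y_p<0\}$, sum over $p$, and divide by $\epsilon$. By (2), this measure converges weakly to $\sigma\otimes\mathrm{Leb}[0,C]$.

The function $r\mathbf 1\{r\le s(z)\}$ is bounded and is continuous almost everywhere for the limit. This proves the claim for fixed $s$. Uniformity follows because the left side is monotone in $s$ and the class has finite nets in the supremum norm. ∎

**Proof of Lemma 2.4.** Let $u\perp U_\lambda$ be a unit vector with $u^\top Mu>0$. By (R3), $u^\top W_qu\le2G_q/g_0$. By Cauchy–Schwarz, $\operatorname{tr}(MW_q^{-1})\ge u^\top Mu/u^\top W_qu$. Hence $H_\lambda\ge\frac12g_0u^\top Mu>0$.

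Conversely, suppose $\operatorname{range}M\subseteq U_\lambda$, and take $q_k=1+N\mathbf 1\{g_k=0\}$. Then $G_q$ does not depend on $N$, while $\operatorname{tr}(MW_q^{-1})\le\operatorname{tr}(MF_\lambda^\dagger)/N\to0$. ∎

## B Lower Bound Proofs

Fix a policy. For rational $\beta'>0$ and integer $N$, define the Borel set
$$S_{\beta',N}=\{\theta\in\Theta:\mathrm{Cost}_T(\theta)\le NT^{\beta'}\text{ for all }T\}.$$
If the policy is $\beta$-consistent at $\theta$, then for each rational $\beta'>\beta$ some $S_{\beta',N}$ contains $\theta$.

Let $\mathcal D\ni0$ be a countable set containing a dense subset of $\mathbb R^D$ and of $U'^\perp$ for each $U'\in\mathcal L$. Call $\theta$ *typical* if it is regular and has the following property. For every $u\in\mathcal D$ and every $S=S_{\beta',N}$ containing $\theta$, zero is a density point of $\{\tau:\theta+\tau u\in S\}$. By the Lebesgue density theorem and Fubini's theorem, a.e. $\theta$ is typical. Fix such a $\theta$.

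In this appendix, $V_t$ is the Gram matrix of *all* features played before round $t$. For a set of rounds $I$, define the truncated quality regret
$$Q(I)=\sum_{t\in I}\mathbb E_\theta\min\{\Delta^+_{Q,k_t},(\log T)^{-1/4}\}.$$

**Lemma B.1 (Block bound).** Fix $\gamma>0$, a set $S=S_{\beta',N}\ni\theta$, and a finite set $\mathcal U\subset\mathcal D$. Consider a sequence of horizons $T\to\infty$, blocks $I\subseteq[T]$, levels $L\to\infty$ and scales $\epsilon=O((\log T)^{-1/2})$ such that
$$e^{(1+\gamma)L}\,T^{\beta'}=o(|I|\epsilon).\tag{5}$$
Put $\bar W=\frac{\epsilon^2}{2L}\mathbb E_\theta V_{1+\max I}$. Then
$$Q(I)\ge\frac{|I|\epsilon^2}2\Big(\int\max_{u\in\mathcal U}\big(2\langle z,u\rangle-u^\top\bar Wu\big)\,\sigma(dz)-o(1)\Big).$$

*Proof.* **Alternatives.** Fix an integer $J$ and put $C=1+3J\max_{\mathcal U}|u|$. By the density property, for large $T$ we can choose, for each $u\in\mathcal U$ and $1\le j\le J^3$,
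$$\tau_{uj}\in[(j-1)J^{-2},\,jJ^{-2}]\quad\text{with}\quad\theta_{uj}=\theta+\epsilon\tau_{uj}u\in S.$$
Each alternative moves $y$ by at most $C\epsilon$.

Call a query *exposed* to $(u,j)$ if it is not a $C\epsilon$-corner and has a $C\epsilon$-open pair $p=(\ell,k)$ with
$$-\epsilon\tau_{uj}\langle z_p,u\rangle\le y_p<0 .$$
This pair is unique. By Lemma A.1(3) and (1), an exposed query has two properties:

- Under $\theta$, every arm $\le\ell$ has quality gap at least $|y_p|$.
- Under $\theta_{uj}$, the optimal arm is $\ell$, so every arm $>\ell$ has cost gap at least $c_{\min}$.

**Change of measure.** Call $(u,j)$ *plausible* at time $t$ if the likelihood ratio of $\theta_{uj}$ to $\theta$, on the history before $t$, is at least $e^{-(1+\gamma)L}$. Since $\theta_{uj}\in S$,
$$\sum_{t\in I}\mathbb P_\theta(\text{plausible, exposed, }k_t>\ell)\le e^{(1+\gamma)L}\,\frac{NT^{\beta'}}{c_{\min}}=o(|I|\epsilon).$$
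Let $s_t(z)$ be the maximum of $\tau_{uj}\langle z,u\rangle^+$ over plausible $(u,j)$, or zero if there are none. It is independent of the query at time $t$. On exposed queries $|y_p|\le C\epsilon$, which is below the truncation level for large $T$. Lemma A.3, applied conditionally on the past, gives
$$Q(I)\ge\frac{\epsilon^2}2\sum_{t\in I}\int\mathbb E_\theta s_t(z)^2\,\sigma(dz)-o(|I|\epsilon^2).\tag{6}$$

**Width of the strip.** Fix $t\in I$ and $u\in\mathcal U$. Put $Y=\epsilon^2u^\top V_tu/(2L)$, so that $\mathbb E_\theta Y\le u^\top\bar Wu$. The log likelihood ratio of $\theta_{uj}$ is $Z-L\tau_{uj}^2Y$. Here $Z$ is a martingale with conditionally Gaussian increments and total conditional variance $2L\tau_{uj}^2Y$. Its exponential martingale gives
$$\mathbb P_\theta\big(\tau_{uj}^2Y\le1,\ Z<-\gamma L\big)\le e^{-\gamma^2L/4}.$$
So with probability $1-o(1)$, every $(u,j)$ with $\tau_{uj}^2Y\le1$ is plausible.

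On that event, let $\bar\tau=\min\{Y^{-1/2},J\}$ and $a=\langle z,u\rangle^+$. Then $s_t(z)\ge(\bar\tau-2J^{-2})^+a$, and hence
$$s_t(z)^2\ge\bar\tau^2a^2-\frac{4a^2}J\ge2a-\bar\tau^{-2}-\frac{4a^2}J\ge2\langle z,u\rangle-Y-O(1/J).$$
Off that event we use $s_t^2\ge0$ and $Y\ge0$. Uniformly in $t$ and $z$, this yields
$$\mathbb E_\theta s_t(z)^2\ge2\langle z,u\rangle-u^\top\bar Wu-O(1/J)-o(1).$$
Maximize over $u$, substitute into (6), and let $J\to\infty$ after $T\to\infty$. ∎

**Proof of Theorem 2.5.** Pass to a subsequence attaining the liminf, which we may assume is finite. Along it, $R_T^1\le T^{o(1)}$. Fix $\gamma\in(0,1)$, $\xi>0$ and a rational $\beta'>0$ with $(1+\gamma)\xi+\beta'/\gamma<\frac12$.

Use the blocks $I=(t,(1+\gamma)t]$, where $t$ runs over the powers of $1+\gamma$ in $[T^\gamma,T/(1+\gamma)]$. Take $L=\xi\log t$ and $\epsilon^2=2L/t$. Then (5) holds.

Take $\lambda=1$. For any $\delta>0$, the expected number of non-optimal plays up to the end of the block is at most
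$$R_T^1/\delta+2t\,P(g_k\le\delta\text{ for some }k\ne a^*).$$
Since $g_k>0$ for $k\ne a^*$, this number is $o(t)$. Thus $\bar W\to(1+\gamma)F$.

We have $\sup_u(2\langle z,u\rangle-(1+\gamma)u^\top Fu)\ge z^\top F^\dagger z/(1+\gamma)$. By monotone convergence and Lemma B.1, a large enough finite set $\mathcal U\ni0$ gives
$$Q(I)\ge\gamma\xi\log t\,\Big(\frac{\operatorname{tr}(MF^\dagger)}{1+\gamma}-\gamma-o(1)\Big).$$
The error is uniform over blocks, because the lemma applies to every sequence of blocks. Summed over the blocks,
$$\sum\log t\sim\frac{(1-\gamma^2)\log^2T}{2\log(1+\gamma)}.$$
Add the block bounds, then let $\gamma\downarrow0$ and $\xi\uparrow\frac12$. ∎

For Theorem 2.6, let $G_T$ be the part of $R_T^\lambda$ incurred in rounds with $\phi_{k_t}\notin U_\lambda$.

**Lemma B.2 (Spending and precision).** Let $\lambda\ge0$, and let the policy be $\beta$-consistent at $\theta$ with $\beta<\frac23$. Let $\log^2T\le n_T\le T^{\beta+o(1)}$. Suppose that along a subsequence
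$$\frac{G_T}{n_T}\to G<\infty,\qquad\frac{n_T\,Q([T])}{T\log T}\to X<\infty .$$
Then $GX\ge(1-\frac32\beta)H_\lambda$.

*Proof.* Define the design
$$q_k^T(x)=n_T^{-1}\,\mathbf 1\{\phi_k\notin U_\lambda\}\sum_t\mathbb P_\theta(k_t=k\mid\text{query }t\text{ is }x).$$
Its regret is $G_T/n_T$. By (R3), the matrices $W_{q^T}$ are bounded, so we may assume that they converge to some $W$.

Fix $0<\xi<1-\frac32\beta$. Apply Lemma B.1 with $I=[T]$, $L=\xi\log T$ and $\epsilon^2=2L/n_T$. Condition (5) holds for small $\gamma$ and for $\beta'>\beta$ close to $\beta$. For $u\perp U_\lambda$, we have $u^\top\bar Wu=u^\top W_{q^T}u$. Letting $\mathcal U$ increase to $\mathcal D\cap U_\lambda^\perp$ gives
$$X\ge\xi\int\chi\,d\sigma,\qquad\text{where}\quad\chi(z)=\sup_{u\perp U_\lambda}\big(2\langle z,u\rangle-u^\top Wu\big).$$

Next insert the design $q_k^T+\delta+N\mathbf 1\{g_k=0\}$ into Definition 2.3 and let $T\to\infty$:
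$$H_\lambda\le(G+O(\delta))\int z^\top(W+\delta\Sigma+NF_\lambda)^{-1}z\ \sigma(dz).$$
As $N\to\infty$, the maximizers in (3) stay bounded and accumulate in $U_\lambda^\perp$. So the integrand decreases to a limit that is at most $\chi(z)$. Letting $\delta\downarrow0$ gives $\xi H_\lambda\le GX$. Finally let $\xi\uparrow1-\frac32\beta$. ∎

**Proof of Theorem 2.6.** In each part, pass to a subsequence attaining the liminf, which we may assume is finite. Pass to a further subsequence on which $G$ and $X$ exist.

For (a), take $n_T=\sqrt{T\log T}$ and $\beta=\frac12$. By (R3), the expected number of rounds counted in $G_T$ is at most $G_T/g_0$. Because of the truncation, these rounds contribute $o(n_T)$ to $Q([T])$. Hence
$$R_T^\lambda\ge G_T+\lambda Q([T])-o(n_T).$$
The liminf is therefore at least $G+\lambda X\ge2\sqrt{\lambda GX}\ge\sqrt{\lambda H_\lambda}$.

For (b), take $\lambda=0$ and $n_T=\mathrm{Cost}_T+\log^2T$. Then $G\le1$, and $\mathrm{Qual}_T\ge Q([T])$. ∎

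## C Analysis for CBS

Fix a regular $\theta$ and let $T$ be large. The regret of one round is bounded, so events of probability $O(T^{-2})$ can be ignored. If Stage 1 ends, we let Stages 2 and 3 run for $n_0$ and $T$ full rounds. This only increases regret.

### C.1 The First Two Stages

Each pilot sample uses a fresh query and a uniformly random arm, so the pilot samples are i.i.d. After any fixed number of them, $\|\check\theta-\theta\|^2_{\check V}$ is $\chi^2_D$ given a nonsingular $\check V$. Since $\mathbb Ee^{\chi_D^2/4}=2^{D/2}$, it exceeds $2D+12\Lambda$ with probability at most $T^{-3}$. Apply Hoeffding's inequality to the entries of $\check V$ and take a union bound. For some constants $c,C>0$, with probability $1-O(T^{-2})$:

- $|\check\theta-\theta|\le\check\rho$ throughout Stage 1.
- $\check V\succeq cnI$ after $n$ pilot samples, for all $C\Lambda\le n\le T$.

By Lemma A.1(2), a round that triggers no pilot sample plays $a^*$. The stage ends after $O(\Lambda^{3/2})$ pilot samples, so its regret is $O(\Lambda^{3/2})$.

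**Proof of Theorem 3.1(a).** Suppose that almost surely no pair is $\epsilon$-open. A trigger requires a $6\check\rho$-open pair, by Lemma A.1(1). Triggers therefore stop after $O(\Lambda)$ pilot samples. With that many samples, $\check\rho$ is still bounded below by a constant. So Stage 1 never ends, and the regret is $O(\Lambda)$. ∎

Stage 2 has regret $O(n_0)$. Each indicator in $\hat M$ lies between the indicators of being $(\zeta-3\rho)$-open and $(\zeta+3\rho)$-open for $y$. The summands are positive semidefinite and $\rho/\zeta\to0$. So by (2), the conditional mean of $\hat M$ is $M+\eta I+o(1)$.

The summands have size $O(1/\zeta)$. By Hoeffding's inequality, a deviation of size $\zeta$ has probability at most $Ce^{-cn_0\zeta^4}=O(T^{-2})$. We may therefore assume
$$|\tilde\theta-\theta|\le\rho,\qquad V_1\succeq cn_0I,\qquad\hat M=M+\eta I+o(1).\tag{7}$$
From now on, condition on Stage 1 and on the queries and arms of Stage 2. We do not condition on the noise in Stage 2.

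### C.2 One Round of Stage 3

**Clear queries.** By Lemma A.1(2), $a(\tilde y)=a^*$. Also $\tilde\theta\in\Theta$, so $\tilde g_{a^*}=0$. For $k\ne a^*$, clearness gives $\tilde g_k\ge\min\{c_{\min},\lambda\zeta\}$, while $|g_k-\tilde g_k|\le3\lambda\rho$. Hence, uniformly over clear queries and arms,
$$g_k=(1+o(1))\,\tilde g_k.\tag{8}$$
When $\Gamma_t=0$, CBS plays $a^*$ on a clear query. By (R1), a query is clear with probability $1-o(1)$.

**Unclear queries.** Under our conditioning, the recorded arms and the alarm depend only on the Stage 3 queries. So, given those queries, $\hat\theta_t\sim N(\theta,V_t^{-1})$ exactly.

By (7), $w_p=O(\Lambda^{-7/8})$. Outside an event of probability $O(T^{-2})$, we therefore have $\|\bar y-y\|_\infty=O(\Lambda^{-3/8})\le\rho$ in every round. By Lemma A.1(2), each mistake then has one of two forms:

- An *overshoot* has $k_t>a^*$. Some pair has $\bar y_p<0\le y_p$, and both regrets are $O(1)$.
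- An *undershoot* has $k_t<a^*$. Some $|y_p|$-open pair has $y_p<0\le\bar y_p$. The quality regret is $|y_p|$ and the cost regret is zero.

In both cases the responsible pair is $\rho$-open for $y$, and hence $\zeta$-open for $\tilde y$.

**Lemma C.1 (Routing errors).** Condition on the past queries. Let $0\preceq A\preceq\omega^2I$, and count only mistakes whose responsible pair has $w_p^2\le z_p^\top Az_p$. As $L_t\to\infty$ and $\omega^2L_t\to0$, uniformly in $A$ and $V_t$:

- The probability of an overshoot is $O(e^{-L_t}\omega)$.
- The expected quality regret from undershoots is at most $L_t\big(\operatorname{tr}(MA)+o(\omega^2)\big)$.

*Proof.* By (R1), $\mathbb E[|y_p|^je^{-y_p^2/r^2}]=O(r^{j+1})$ for $j=0,1$. The pairs being counted have $w_p\le3\omega$. Given the query, an overshoot through $p$ has probability at most $e^{-L_t}e^{-y_p^2/(18\omega^2)}$. This proves the first claim.

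For the second, fix $\delta\in(0,1)$. Put $\epsilon=\omega\sqrt{2L_t}$ and $s(z)=\delta+\sqrt{z^\top Az}/\omega\le4$. By Lemma A.3 with $C=4$, undershoots with $|y_p|\le\epsilon s(z_p)$ contribute at most
$$L_t\big(\operatorname{tr}(MA)+O(\delta)\omega^2+o(\omega^2)\big).$$
If $|y_p|>\epsilon s(z_p)$, the bonus $w_p\sqrt{2L_t}$ is at most $(1-\delta/4)|y_p|$. An undershoot then requires an estimation error of at least $\delta|y_p|/4$. These queries contribute at most
$$\sum_p\mathbb E\big[|y_p|e^{-\delta^2y_p^2/(288\omega^2)}\big]=O(\omega^2/\delta^2)=o(L_t\omega^2).$$
Let $\delta\downarrow0$. ∎

### C.3 Self-Certifying Instances

**Proof of Theorem 3.1(b).** Until the alarm, $V_t-V_1$ is a sum of i.i.d. matrices $\phi_{a^*}\phi_{a^*}^\top\mathbf 1\{\text{clear}\}$. They are supported on $U$ and have mean $F-o(1)$. By Hoeffding's inequality, with probability $1-O(T^{-2})$ these sums dominate $(1-o(1))tF$ for all $n_0\le t\le T$.

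By self-certification and Lemma A.1(1), every pair that is $\zeta$-open for $\tilde y$ has $z_p\in U$. For such a pair, (3) gives
$$w_p^2\le(1+o(1))\,z_p^\top F^\dagger z_p/t\qquad(t\ge n_0).$$
For $t<n_0$, (7) gives $w_p^2=O(1/t)$. So the alarm is never raised, and clear queries have zero regret.

Stages 1 and 2 and the first $n_0$ rounds of Stage 3 have regret $O(n_0)=o(\Lambda^2)$. For later rounds, apply Lemma C.1 with $A=(1+o(1))F^\dagger/t$ and $\omega^2=C/t$. Overshoots contribute $\sum_tO(1/t)=O(\Lambda)$ to each regret. Undershoots contribute quality regret at most
$$\sum_{t\le T}\frac{\log t}{2t}\big(\operatorname{tr}(MF^\dagger)+o(1)\big)=\Big(\frac14\operatorname{tr}(MF^\dagger)+o(1)\Big)\Lambda^2.\qquad∎$$

### C.4 General Instances

**Proof of Theorem 3.1(c).** In rounds strictly before the alarm, every responsible pair has $w_p^2\le\Lambda/t\le|z_p|^2\Lambda/t$. For $t\ge\Lambda^2$, Lemma C.1 with $A=(\Lambda/t)I$ bounds the expected regret of such a round by $O(\Lambda^2/t)$. The total regret up to and including the alarm is therefore $O(\Lambda^3)=o(\sqrt\Gamma)$.

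Condition on the queries up to the alarm. Number the following rounds $i=1,\dots,T$, extending the run if necessary. Put $\Psi_i=\operatorname{tr}(\hat MV_i^{-1})$ and $\bar\Psi_i=\mathbb E\Psi_i$. The sequence $\Psi_i$ is nonincreasing and is $O(1/n_0)$. On a clear query, the Sherman–Morrison formula gives
$$\Psi_i-\Psi_{i+1}=\frac{\psi_{k_i}}{1+\phi_{k_i}^\top V_i^{-1}\phi_{k_i}}=(1-o(1))\,\psi_{k_i}.\tag{9}$$

*Precision.* Fix $H'>H''>H_{\lambda,\eta}$. After rescaling, there is a design $q$ with $\operatorname{tr}((M+\eta I)W_q^{-1})=1$ and $G_q<H''$. Let $\bar q=\sup\sum_kq_k$, and let $q'$ be the restriction of $q$ to clear queries. Then $W_{q'}=W_q-o(1)$. Conditionally on the past queries, Cauchy–Schwarz gives
$$\mathbb E\sum_kq'_k\psi_k=\operatorname{tr}(\hat MV_i^{-1}W_{q'}V_i^{-1})\ge\frac{\Psi_i^2}{\operatorname{tr}(\hat MW_{q'}^{-1})}=(1-o(1))\Psi_i^2 .$$

For $i\le m$, the arm chosen on a clear query satisfies $\psi_{k_i}\ge\psi_k-\tilde g_k/\Gamma_i$ for every $k$. Multiply by $q'_k$, sum over $k$, and take expectations. By (8), (9) and $\Psi_i\ge\Psi_{i+1}$,
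$$\mathbb E[\Psi_i-\Psi_{i+1}\mid\text{past queries}]\ge\frac1{2\bar q}\Big(\Psi_i^2-\frac{H''}{\Gamma_i}\Big)^+ .$$
By Jensen's inequality, the same recursion holds for $\bar\Psi_i$.

Fix $j<i\le m$, and put $v_r=\bar\Psi_r-\sqrt{H''/\Gamma_j}$. If $v_i>0$, then for $j\le r<i$,
$$v_r-v_{r+1}\ge\frac{v_r^2}{2\bar q}\ge\frac{v_rv_{r+1}}{2\bar q}.$$
Thus $1/v_r$ grows by at least $1/(2\bar q)$ at each step, and $v_i\le2\bar q/(i-j)$. Take $j=\lceil iH''/H'\rceil$, and use $\bar\Psi_i=O(1)$ for bounded $i$. This gives
$$\bar\Psi_i\le\sqrt{H'/\Gamma_i}+O(1/i),\qquad B:=\sum_{i\le m}\bar\Psi_i\le2m\sqrt{H'/\Gamma}+O(\Lambda).\tag{10}$$

*Spending.* On a clear query, comparison with arm $a^*$ shows that $\tilde g_{k_i}\le\Gamma_i\psi_{k_i}$. By (8), (9) and summation by parts, the contribution of clear queries to $R_T^\lambda$ is at most
$$(1+o(1))\sum_{i\le m}\Gamma_i(\bar\Psi_i-\bar\Psi_{i+1})=(1+o(1))\Big(\frac\Gamma mB-\Gamma\bar\Psi_{m+1}\Big).\tag{11}$$

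*Routing.* Apply Lemma C.1 with $A=V_i^{-1}$ and $\omega^2=\Psi_i/\eta$. This is permitted because $\hat M\succeq\eta I$ and $\omega^2L_*=O(\Lambda/n_0)\to0$. By (7), $M\preceq\hat M$. So the quality regret from undershoots is at most
$$(1+o(1))\,L_*\big(B+T\bar\Psi_{m+1}\big).\tag{12}$$
By (10), $\sum_{i\le T}\bar\Psi_i=O(T/\sqrt\Gamma)$. By Cauchy–Schwarz, the expected number of overshoots is
$$O\big(e^{-L_*}T\,\Gamma^{-1/4}\big)=O\big(T^{3\beta/2}\,\Gamma^{-1/4}/\Lambda\big)=o(\sqrt\Gamma).$$

*Total.* Since $\Gamma/(L_*T)\le\lambda$, expression (11) also bounds the contribution of clear queries to the left side of part (c). Add it to $\Gamma/(L_*T)$ times (12). The terms in $\bar\Psi_{m+1}$ cancel, which leaves
$$(1+o(1))\Big(\frac\Gamma m+\frac\Gamma T\Big)B+o(\sqrt\Gamma)\le\big(2\sqrt{H'}+o(1)\big)\sqrt\Gamma .$$
Here we used $m=o(T)$ and $\Gamma\Lambda/m=O(\Lambda^3)$. All error terms are uniform in the history before the alarm. Let $H'\downarrow H_{\lambda,\eta}$. ∎

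### C.5 Exact Constants and the Three Regimes

**Proof of Corollary 3.2.** Let $r_{j,T}(\theta)$ be $R_T^\lambda/\sqrt{T\log T}$ for $\eta=1/j$. Put $r_j=\limsup_Tr_{j,T}$, so that $r_j\le\sqrt{\lambda H_{\lambda,1/j}}$ a.e.

Choose increasing horizons $T_j$ such that $\sup_{T\ge T_j}r_{j,T}\le r_j+1/j$ on $\Theta\cap\{|\theta|\le j\}$, outside a set of volume at most $2^{-j}$. Use $\eta_T=1/j$ for $T_j\le T<T_{j+1}$. By the Borel–Cantelli lemma, the limsup is at most $\sqrt{\lambda H_\lambda}$ a.e. Theorem 2.6(a) gives the matching liminf. Parts (a) and (b) of Theorem 3.1 are unaffected, because $\eta$ matters only after the alarm. ∎

**Proof of Theorem 3.3.** Boundary measures add over mixture components. For a.e. $\theta$, a point mass has all $y_p\ne0$ and so has no $\epsilon$-open pair for small $\epsilon$. Fix any other component, parametrized by $v$ in a convex body $\mathcal V$, and fix a pair $p=(\ell,k)$.

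Let $O=E_p\cap\operatorname{int}\mathcal V$, an open convex set. Let $O'\subseteq\mathcal V$ be defined by the weak versions of the inequalities in $E_p$. Lowering all intercepts $b_j$ with $j\ne\ell,k$ by the same amount makes those inequalities strict. Each line in that direction therefore contains at most one parameter with $O'\ne\emptyset=O$. For $K=2$ there is no such parameter. So, for a.e. $\theta$, $O'$ is the closure of $O$. Varying $b_\ell$ shows that, for a.e. $\theta$, zero is not an endpoint of the interval $y_p(O')$. Two cases remain.

*Case 1: $0\notin y_p(O')$.* Then for small $\epsilon$, the pair $p$ is never $\epsilon$-open on this component. Otherwise compactness gives a query with $y_p=0$, $h_\ell=0$, and $h_j\le0$ for $j<\ell$. As in the proof of (R2), arm $k$ is best at that query. So the query lies in $O'$, a contradiction.

*Case 2: zero is interior to $y_p(O')$.* Take $U'\in\mathcal L\cup\{\{0\}\}$ and $f(z)=\operatorname{dist}(z,U')^2$. Since $z_p$ is affine in $v$, either $z_p\in U'$ identically or $f(z_p)>0$ almost everywhere. In the latter event, Fubini's theorem shows that the function (4) has positive derivative almost everywhere on the interval $(y_p-b_\ell)(O)$. So, for a.e. $\theta$ in this case and every such $U'$, either $z_p\in U'$ identically or $\operatorname{range}M\not\subseteq U'$.

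If all components and pairs are in Case 1, the instance is separated and $M=0$. Otherwise, taking $U'=\{0\}$ shows that $M\ne0$. Taking $U'=U$ shows that either the instance is self-certifying or $\operatorname{range}M\not\subseteq U$.

In the first event, $\operatorname{range}M\subseteq U$, so $\operatorname{tr}(MF^\dagger)>0$ and $H_\lambda=0$. In the second, $H_\lambda>0$ by Lemma 2.4. The three rates now follow from Theorems 2.5, 2.6 and 3.1. ∎
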